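# Joint Likelihood for Features and Auto-Regressive Lags: Sharp Limits on Their Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many features and auto-regressive error lags can be fitted together by Gaussian likelihood. With $n$ time points, $p$ features and $q$ lags, the answer is not given by the parameter count $p+q$. For Gaussian features and $p^2q/n^2\to\lambda$, we find the exact limit of the maximized likelihood and an explicit critical value $\lambda_c$. The estimates of the regression coefficients and of the innovation variance are consistent below $\lambda_c$ and inconsistent above it, whether or not stationarity is imposed. If features and errors have the same autocorrelations, then $\lambda_c\approx0.995$, so for $p=q$ the failure begins near $n^{2/3}$. For the same data, the restriction $|\phi_l|<1$ moves the boundary to exactly $p\log q=n$. The cause is that the features can cut a gap in the spectrum of the residuals, which the lags then exploit. Above $\lambda_c$, every information criterion with penalty $o(n)$ misses a fixed sparse true model, while a two-stage fit remains consistent.

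## 1 Introduction

Regression with auto-regressive errors is a standard model for a time series driven by both observed features and persistent shocks:
$$
y_t=\mathbf x_t'\boldsymbol\beta+\epsilon_t,\qquad \epsilon_t=\sum_{l=1}^q\phi_l\epsilon_{t-l}+\sigma u_t,\qquad t=1,\dots,n. \tag{1}
$$
Manna and Ghosh [10] used it to select features and lags simultaneously with spike-and-slab priors. They take both $p$ and $q$ large and measure the size of the problem by $p+q$. They state two different restrictions on the lags, stationarity and $|\phi_l|<1$. Their theory treats one block of coefficients conditionally on the other, and their algorithm has two stages. We ask how large $p$ and $q$ may be when the two blocks are fitted jointly, and whether either restriction matters.

Joint fitting goes back to Cochrane and Orcutt [4], and Pierce [12] developed its asymptotic theory in fixed dimension. Dufour, Gaudry and Liem [5] gave examples with several local optima. Amemiya [1] and Berk [3] let the auto-regressive order grow, with fixed regressors and with none, respectively. Wang, Li and Tsai [17] penalized both blocks, and Nobari and Gibberd [11] analyzed a multi-stage lasso in high dimension. Huang, Ing and Tsay [9] proved selection consistency with many predictors and $q=o(n^{1/2})$ in the ARX model, which is linear in its parameters. To our knowledge, the boundary of consistency for the bilinear model (1) has not been found, even in order of magnitude.

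The following heuristic, for white errors and features, explains our answer. Using $p$ features, one can make $\theta p$ adjacent Fourier coefficients of the residual vanish, where $\theta<1$. This multiplies the residual variance by $1/(1-\theta)$. Rosenblatt [14] showed that the prediction error of a process with a spectral gap decays exponentially in the number of lags. The rate is a logarithmic capacity; see Babayan, Ginovyan and Taqqu [2]. For our gap, $q$ lags gain a factor of about $\cos^{2q}(\pi\theta p/2n)$. The fitted innovation variance should therefore tend to
$$
\sigma^2\min_{0\le\theta<1}\frac{\exp(-\pi^2\lambda\theta^2/4)}{1-\theta},\qquad \lambda=\lim\frac{p^2q}{n^2}. \tag{2}
$$
We prove (2) and its extension to autocorrelated errors and features. The results of [2, 14] concern a fixed spectrum. Here the gap shrinks and is chosen from the data, and the main task is to show that no other choice of $(\boldsymbol\beta,\boldsymbol\phi)$ does better, even when $q$ is far larger than $p$.

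Section 2 sets up the likelihood, and Section 3 gives the lemmas and the two threshold theorems. Section 4 draws consequences for estimation and selection. Section 5 evaluates the limits, and Section 6 discusses their scope. The lemmas are proved in the Appendix.

## 2 Joint Likelihood for Features and Lags

Let $a_\phi(z)=1-\sum_{l\le q}\phi_lz^l$, and let $\mathbf A(\boldsymbol\phi)$ be the $n\times n$ lower triangular Toeplitz matrix of its coefficients. As in [10], the data satisfy
$$
\mathbf A(\boldsymbol\phi^*)(\mathbf y-\mathbf X\boldsymbol\beta^*)=\sigma\mathbf u,\qquad \mathbf u\sim N(\mathbf 0,\mathbf I_n).
$$
Maximizing the likelihood amounts to minimizing
$$
R(\boldsymbol\beta,\boldsymbol\phi)=\frac1n\|\mathbf A(\boldsymbol\phi)\mathbf r\|^2=\frac1n\sum_{t=1}^n(a_\phi*\mathbf r)_t^2,\qquad \mathbf r=\mathbf y-\mathbf X\boldsymbol\beta,
$$
where $\mathbf r$ is extended by zeros. Let $R_-$ and $R_+$ be the same expression summed over $q<t\le n$ and over $1\le t\le n+q$. Then $R_-\le R\le R_+$.

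A real polynomial is *stable* if it has constant term 1 and no zero in the closed unit disc. The two restrictions of [10] are
$$
\mathcal P_{\rm st}=\{\boldsymbol\phi:a_\phi\text{ is stable}\},\qquad \mathcal P_{\rm cube}=(-1,1)^q .
$$
A *joint estimator over* $\mathcal P$ is any $(\hat{\boldsymbol\beta},\hat{\boldsymbol\phi})\in\mathbb R^p\times\mathcal P$ for which $\hat\sigma^2:=R(\hat{\boldsymbol\beta},\hat{\boldsymbol\phi})$ is within $o_P(1)$ of the infimum of $R$ over that set.

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $|x|$ for the distance from $x$ to $0$ in $\mathbb T$. Integrals over $\mathbb T$ are with respect to normalized Lebesgue measure $m$. For a sequence or polynomial with coefficients $c_j$, we put $c(\omega)=\sum_jc_je^{ij\omega}$.

**Condition 1.** The variance $\sigma^2>0$ and the polynomial $a_{\phi^*}$ do not depend on $n$, and $a_{\phi^*}$ is stable.

The errors are thus $\boldsymbol\Psi\mathbf u$ with $\boldsymbol\Psi=\sigma\mathbf A(\boldsymbol\phi^*)^{-1}$. Their spectral density is $f=\sigma^2/|a_{\phi^*}|^2$, and $\int\log f=\log\sigma^2$. The features may be correlated with each other and over time.

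**Condition 2.** $\mathbf X=\boldsymbol\Xi\mathbf Z\boldsymbol\Sigma^{1/2}$. Here $\mathbf Z$ is an $n\times p$ standard Gaussian matrix independent of $\mathbf u$, and $\boldsymbol\Sigma$ is any positive definite matrix. The matrix $\boldsymbol\Xi$ is lower triangular Toeplitz, generated by a fixed, real, absolutely summable sequence $(\xi_j)_{j\ge0}$ with $\sum_j\xi_jz^j\ne0$ for $|z|\le1$.

**Condition 3.** $p,q\ge1$, $\kappa:=p/n\to0$ and $q(\log n)^5/n\to0$.

Put $g(\omega)=|\xi(\omega)|^2$. We measure estimation error by
$$
b(\boldsymbol\beta)=\|\boldsymbol\delta\|^2,\qquad \boldsymbol\delta=\boldsymbol\Sigma^{1/2}(\boldsymbol\beta^*-\boldsymbol\beta),\qquad\text{so that}\quad \mathbf r=\boldsymbol\Psi\mathbf u+\boldsymbol\Xi\mathbf Z\boldsymbol\delta .
$$
An estimator is called *consistent* if $b(\hat{\boldsymbol\beta})\to0$ and $\hat\sigma^2\to\sigma^2$ in probability. Conditions 1–3 are assumed from now on.

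## 3 Thresholds for Consistency

For $b\ge0$ let $\theta_b=bg/(f+bg)$. For an even function $\theta\ge0$ let
$$
[\theta]=\max\Big\{\theta(0)^2,\ \theta(\pi)^2,\ \tfrac12\max_\omega\theta(\omega)^2\Big\}.
$$
The factor $\frac12$ appears because a gap away from $0$ and $\pi$ must come with its mirror image. Our limits are expressed through
$$
\ell_\lambda(b)=\int\log(f+bg)-\frac{\pi^2\lambda}{4}[\theta_b],\qquad
\ell^{\rm cube}_\nu(b)=\int\log(f+bg)-\nu\max_\omega\theta_b(\omega).
$$
Both functions are continuous, equal $\log\sigma^2$ at $b=0$, and tend to infinity with $b$.

We first bound what $q$ lags can gain from a set of frequencies. Let $P_y$ denote convolution with the Poisson kernel $\sinh y/(\cosh y-\cos x)$. For real $q>0$, let $\mathcal S_q$ be the class of integrable $w:\mathbb T\to[-\infty,\infty)$ such that
$$
w\le P_yw+qy/2\qquad\text{for all }y>0 .
$$
By the semigroup property it suffices to check $y\le1$. The class contains the constants. It is closed under translations, addition of constants and integrable suprema.

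**Lemma 1.** (a) For every $\boldsymbol\phi\in\mathbb R^q$, we have $\log|a_\phi|\in\mathcal S_q$ and $\int\log|a_\phi|\ge0$.

(b) If $w\in\mathcal S_q$ is continuous and nonnegative, and $\mu=m\{w>0\}<1$, then $\int w\le-q\log\cos(\pi\mu/2)$.

Frequencies differ in how costly they are to remove, so we need a weighted form of this bound.

**Lemma 2.** Let $d$ range over an equicontinuous family of even functions with values in a compact subset of $(0,\infty)$. If $w\in\mathcal S_q$ is continuous, even and nonnegative, and $\int_{\{w>0\}}d\le\mu$, then
$$
\int w\le(1+o(1))\frac{\pi^2}{8}\,q\mu^2\,[1/d]\qquad\text{as }\mu\to0,
$$
uniformly in $q$, $w$ and $d$.

Next we pass from time to frequency. Set
$$
L=\lceil\log^2n\rceil,\qquad K=\lceil q\log^2n\rceil,\qquad T=\lceil q\log^4n\rceil,\qquad \omega_k=2\pi k/n .
$$
Partition $\mathbb T$ into *bins*, each made of between $L$ and $2L$ consecutive arcs $[\omega_k,\omega_{k+1})$. Condition 3 gives $KL(\log n)/n\to0$ and $T(\log n)/n\to0$. Bins on which a function in $\mathcal S_q$ is steep carry little of its integral.

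**Lemma 3.** Let $w\in\mathcal S_q$ be $K$-Lipschitz with $w\ge1$. Let $S$ be a union of bins, each containing an arc of at least half its length on which $w$ is affine with slope $\pm K$. Then $\int_Sw\le(C/\log n)\int w$.

On the remaining bins the filter will act almost as a scalar. For a taper $(\tau_t)$ define
$$
z_k(\mathbf r)=\frac1{\sqrt n}\sum_t\tau_tr_te^{it\omega_k},\qquad
\zeta_k(\mathbf r)=\Big(\frac1n\int Te^{-T|x|/2}|r(\omega_k-x)|^2\,dm(x)\Big)^{1/2}.
$$

**Lemma 4.** There are numbers $\varepsilon_n\to0$ and a taper $\tau:\mathbb Z\to[0,1]$, supported in $(q,n]$, with $\|\tau\|^2/n\to1$ and $|\tau_{t+1}-\tau_t|\le1/T$, for which the following holds. Let $a$ be a polynomial of degree at most $q$. Suppose a bin $J$ contains a point $\omega_J$ such that
$$
|a(\omega)|\le|a(\omega_J)|e^{K|\omega-\omega_J|}\qquad\text{for all }\omega. \tag{3}
$$
Then $|a-a(\omega_J)|\le\varepsilon_n|a(\omega_J)|$ on $J$. Moreover, for all $\mathbf r\in\mathbb R^n$ and $\omega_k\in J$,
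$$
|z_k(a*\mathbf r)-a(\omega_J)z_k(\mathbf r)|\le\varepsilon_n|a(\omega_J)|\big(|z_k(\mathbf r)|+\zeta_k(\mathbf r)\big).
$$

The next lemma limits the number of frequencies that the features can remove. Given $\boldsymbol\beta$, put
$$
b=b(\boldsymbol\beta),\quad \alpha=\frac b{1+b},\quad \bar{\mathbf r}=\frac{\mathbf r}{\sqrt{1+b}},\quad s=(1-\alpha)f+\alpha g,\quad d=\frac sg,
$$
so that $\theta_b=\alpha/d$.

**Lemma 5.** With probability tending to one, uniformly over all $\boldsymbol\beta$ and all unions $B$ of bins,
$$
\Big(\frac1n\sum_{\omega_k\in B}\frac{|z_k(\bar{\mathbf r})|^2}{g(\omega_k)}\Big)^{1/2}\ge\Big(\int_Bd\Big)^{1/2}-\sqrt{\alpha\kappa}-o\big(\sqrt{m(B)}+\sqrt\kappa\big),
$$
$$
\Big(\frac1n\sum_{\omega_k\in B}\zeta_k(\bar{\mathbf r})^2\Big)^{1/2}\le C\big(\sqrt{m(B)}+\sqrt\kappa\big).
$$

Together these lemmas give a lower bound over the whole parameter space.

**Lemma 6.** Fix $\eta>0$. Each of the following holds with probability tending to one.

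(a) If $p^2q/n^2\to\lambda<\infty$, then $\log R_-(\boldsymbol\beta,\boldsymbol\phi)\ge\ell_\lambda(b(\boldsymbol\beta))-\eta$ on $\mathbb R^p\times\mathbb R^q$.

(b) If $p(\log q)/n\to\nu<\infty$, then $\log R_-(\boldsymbol\beta,\boldsymbol\phi)\ge\ell^{\rm cube}_\nu(b(\boldsymbol\beta))-\eta$ on $\mathbb R^p\times\mathcal P_{\rm cube}$.

Stationary filters attain these bounds.

**Lemma 7.** Fix $b>0$ and $\eta>0$. In each case below there are $\boldsymbol\beta_n$ and $\boldsymbol\phi_n\in\mathcal P_{\rm st}$, with $b(\boldsymbol\beta_n)\to b$ in probability and $\min_\omega|a_{\phi_n}(\omega)|$ bounded away from zero, which have the stated properties for large $n$.

(a) If $p^2q/n^2\to\lambda\in(0,\infty)$, then $\log R_+(\boldsymbol\beta_n,\boldsymbol\phi_n)\le\ell_\lambda(b)+\eta+o_P(1)$ and $\log(1+\|\boldsymbol\phi_n\|)=O(n/p)$.

(b) If $p(\log q)/n\to\nu\in(0,\infty)$, $g/f$ is constant and $\boldsymbol\phi^*\in\mathcal P_{\rm cube}$, then $\log R_+(\boldsymbol\beta_n,\boldsymbol\phi_n)\le\ell^{\rm cube}_\nu(b)+\eta+o_P(1)$ and $\boldsymbol\phi_n\in\mathcal P_{\rm cube}$.

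Our first theorem covers both unrestricted and stationary lags.

**Theorem 3.1.** Let $\mathcal P_{\rm st}\subseteq\mathcal P\subseteq\mathbb R^q$ and $p^2q/n^2\to\lambda\in[0,\infty)$. Every joint estimator over $\mathcal P$ satisfies
$$
\log\hat\sigma^2\xrightarrow{P}\min_{b\ge0}\ell_\lambda(b),\qquad \operatorname{dist}\big(b(\hat{\boldsymbol\beta}),\arg\min\ell_\lambda\big)\xrightarrow{P}0 .
$$
The constant
$$
\lambda_c=\frac4{\pi^2}\inf_{b>0}\frac{\int\log(1+bg/f)}{[\theta_b]}
$$
lies in $(0,\infty)$. If $\lambda<\lambda_c$, the estimator is consistent. If $\lambda>\lambda_c$, the limit of $\hat\sigma^2$ is less than $\sigma^2$, and $b(\hat{\boldsymbol\beta})$ exceeds a positive constant with probability tending to one. If instead $p^2q/n^2\to\infty$, then $\hat\sigma^2\to0$ in probability.

*Proof.* Since $R(\boldsymbol\beta^*,\boldsymbol\phi^*)\to\sigma^2$, Lemma 7(a) gives $\log\hat\sigma^2\le\min\ell_\lambda+o_P(1)$. (For $\lambda=0$ the minimum is at $b=0$ and the lemma is not needed.) Lemma 6(a) gives $\log\hat\sigma^2\ge\ell_\lambda(b(\hat{\boldsymbol\beta}))-o_P(1)$. Both limits follow because $\ell_\lambda$ is continuous and tends to infinity.

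The ratio defining $\lambda_c$ is continuous and positive. It has order $1/b$ as $b\to0$ and order $\log b$ as $b\to\infty$, so $0<\lambda_c<\infty$. The point $b=0$ is the only minimizer of $\ell_\lambda$ when $\lambda<\lambda_c$, and it is not a minimizer when $\lambda>\lambda_c$.

For the last claim, fix $\lambda'>0$ and apply Lemma 7(a) using only the first $\lfloor n\sqrt{\lambda'/q}\rfloor$ coordinates of $\boldsymbol\delta$. Then let $\lambda'\to\infty$. ∎

Stationarity therefore has no effect on the threshold. The restriction $|\phi_l|<1$ changes even its order.

**Theorem 3.2.** Let $\mathcal P_{\rm st}\cap\mathcal P_{\rm cube}\subseteq\mathcal P\subseteq\mathcal P_{\rm cube}$, $\boldsymbol\phi^*\in\mathcal P_{\rm cube}$ and $p(\log q)/n\to\nu<\infty$.

(a) If $\nu\le\int(g/f)\big/\max(g/f)$, every joint estimator over $\mathcal P$ is consistent.

(b) If $g/f$ is constant, such an estimator is consistent if and only if $\nu\le1$. For $\nu>1$,
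$$
\hat\sigma^2\xrightarrow{P}\sigma^2\nu e^{1-\nu},\qquad b(\hat{\boldsymbol\beta})\xrightarrow{P}(\nu-1)f/g .
$$

*Proof.* Let $x=g/f$ and $\bar x=\max x$. For $b>0$,
$$
\int\log(1+bx)>\frac{b\int x}{1+b\bar x}=\frac{\int x}{\bar x}\,\max\theta_b .
$$
So in (a) the only minimizer of $\ell_\nu^{\rm cube}$ is $0$. Lemma 6(b) and comparison with $(\boldsymbol\beta^*,\boldsymbol\phi^*)$ then give consistency. In (b), $\ell_\nu^{\rm cube}(b)=\log\sigma^2-\log(1-\theta_b)-\nu\theta_b$. For $\nu>1$ its unique minimum is at $\theta_b=1-1/\nu$. Apply Lemmas 6(b) and 7(b) as in the previous proof. ∎

The lower bounds concern $R_-$ and the upper bounds concern $R_+$. Both theorems therefore also hold for conditional least squares ($R_-$) and for the Whittle criterion ($R_+$).

They hold for the exact stationary likelihood as well. For $\boldsymbol\phi\in\mathcal P_{\rm st}$, let $\mathbf C_\phi$ be the stationary covariance matrix with unit innovation variance. The prediction error decomposition and the Cauchy–Schwarz inequality give
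$$
nR_-\le\mathbf r'\mathbf C_\phi^{-1}\mathbf r\le nR_+,\qquad 1\le\det\mathbf C_\phi\le(\min|a_\phi|)^{-2q}.
$$
Hence the exact criterion $(\det\mathbf C_\phi)^{1/n}\mathbf r'\mathbf C_\phi^{-1}\mathbf r/n$ is at least $R_-$ everywhere. It is at most $(1+o(1))R_+$ at the truth and at the points of Lemma 7.

## 4 Estimation and Selection Procedures

The failure above is not caused by a lack of information. Consider the two-stage scheme of [10] in least squares form.

- **Stage 1.** Compute an estimate $\tilde{\boldsymbol\beta}$ that ignores the autocorrelation.
- **Stage 2.** Regress the residuals on their lags, giving $\tilde\sigma^2=\inf_{\boldsymbol\phi\in\mathcal P}R(\tilde{\boldsymbol\beta},\boldsymbol\phi)$.

**Corollary 4.1.** In the setting of Theorem 3.1 with any finite $\lambda$, or of Theorem 3.2, the two-stage estimator is consistent whenever $b(\tilde{\boldsymbol\beta})\to0$ in probability. This holds for ordinary least squares.

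*Proof.* Since $\|\mathbf Z\|=O_P(\sqrt n)$, we have $R(\tilde{\boldsymbol\beta},\boldsymbol\phi^*)\to\sigma^2$. Lemma 6 gives the matching lower bound. For least squares, $E[b(\tilde{\boldsymbol\beta})\mid\mathbf Z]\le Cp/s_{\min}(\boldsymbol\Xi\mathbf Z)^2=O_P(p/n)$, because $\|\boldsymbol\Xi^{-1}\|$ is bounded by Wiener's lemma. ∎

Now suppose a subset of features and a subset of lags are selected by minimizing $n\log\hat\sigma^2$ plus a nonnegative penalty, over all pairs of subsets.

**Corollary 4.2.** In the setting of Theorem 3.1, let $\lambda\in(\lambda_c,\infty]$ and let $\boldsymbol\beta^*$ have a bounded number of nonzero entries. If the penalty of the full model is $o(n)$, the true model is selected with probability tending to zero. This includes BIC when $p\log n=o(n)$.

*Proof.* Apply Lemma 6(a), with $\lambda=0$, to a bounded set of columns containing the active ones. It shows that the true model has $\hat\sigma^2\ge\sigma^2-o_P(1)$. By Theorem 3.1, the full model lowers $n\log\hat\sigma^2$ by at least $cn$ for some $c>0$, with probability tending to one. ∎

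A sufficiently diffuse Gaussian slab does not protect the posterior mode.

**Corollary 4.3.** Let $\boldsymbol\Sigma=\mathbf I$, $\|\boldsymbol\beta^*\|=O(1)$ and $p^2q/n^2\to\lambda\in(\lambda_c,\infty)$. Give the coefficients conditionally independent $N(0,\sigma^2v_n^2)$ priors, and give $\sigma^2$ a fixed inverse gamma prior. If $(p/n)\log v_n\to\infty$, the joint posterior mode is inconsistent for $\boldsymbol\beta^*$.

*Proof.* The mode minimizes $R+(\|\boldsymbol\beta\|^2+\|\boldsymbol\phi\|^2)/(nv_n^2)$. The second term is $o_P(1)$ at the points of Lemma 7(a). So the mode is a joint estimator over $\mathbb R^q$, and Theorem 3.1 applies. ∎

## 5 Numerical Illustration

Take $f=g$, which includes white errors and features of equal variance. The limit in Theorem 3.1 is then (2), and
$$
\lambda_c=\frac4{\pi^2}\min_{0<\theta<1}\frac{-\log(1-\theta)}{\theta^2}\approx0.995 .
$$
Above $\lambda_c$ the minimizer in (2) is $\theta=\frac12\big(1+\sqrt{1-8/(\pi^2\lambda)}\big)$, and $b=\theta/(1-\theta)$. The limiting error jumps from $0$ to about $2.51$ at $\lambda_c$, whereas in the cube it leaves zero continuously. Table 1 evaluates the limit formulas; it is not a simulation.

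**Table 1.** Limits for the joint estimator when $f=g$.

| $\lambda$ or $\nu$ | $\hat\sigma^2/\sigma^2$, stationary | $b(\hat{\boldsymbol\beta})$, stationary | $\hat\sigma^2/\sigma^2$, cube | $b(\hat{\boldsymbol\beta})$, cube |
|---|---|---|---|---|
| 0.9 | 1 | 0 | 1 | 0 |
| 1.5 | 0.459 | 5.21 | 0.910 | 0.5 |
| 2 | 0.182 | 7.74 | 0.736 | 1 |
| 3 | 0.024 | 12.73 | 0.406 | 2 |

## 6 Discussion

In the joint likelihood, the numbers of features and lags multiply. This gives a statistical reason for two choices in [10]. Fitting in two stages keeps the features from responding to the filter. Bounding each $|\phi_l|$ allows nearly $n/\log q$ features when $g/f$ is constant, instead of about $n/\sqrt q$.

The results have limits. Condition 2 excludes designs containing several lags of the same covariate. The downward bias of $\hat\sigma^2$ persists when such columns are added, since the infimum can only fall, but we do not obtain its exact limit. For the cube with nonconstant $g/f$, we prove only a sufficient condition. We make no claim about exact support recovery below the thresholds. Finally, our results concern maximization. They do not contradict statements about posterior inclusion probabilities, which integrate over the coefficients.

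## Appendix: Proofs of the Lemmas

For $w\in\mathcal S_q$ write $W(x,y)=P_yw(x)$. This function is harmonic, and $\int W(\cdot,y)=\int w$. Applying $P_y$ to the defining inequality gives $W(x,y)\le W(x,y+y')+qy'/2$ for all $y'>0$. Hence
$$
-W_y\le q/2. \tag{4}
$$

**Proof of Lemma 1.** (a) The integral bound is Jensen's formula. Reflect the zeros lying inside the disc. On $|z|=1$, $\log|a_\phi|$ is then a constant plus at most $q$ terms $\log|z-z_0|$ with $|z_0|\ge1$. With $c=e^{-y}$, the operator $P_y$ maps such a term to $\log|cz-z_0|$, and
$$
|cz-z_0|^2-c|z-z_0|^2=(1-c)(|z_0|^2-c)\ge0 .
$$
So each term lies in $\mathcal S_1$.

(b) By (4), $q+2W_y(\cdot,y)$ is nonnegative, and its integral is $q$. The function $\log|1-e^{ix}|$ has mean zero and Fourier coefficients $-1/(2|k|)$. Comparing coefficients gives
$$
W(\omega,y)=\int w+\int\log|e^{i\omega}-e^{ix}|\,\big(q+2W_y(x,y)\big)\,dm(x).
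$$
Let $E=\{w=0\}$. We use two facts from [13, Theorems 3.3.4 and 5.3.2]. The potential of the equilibrium measure of $E$ is everywhere at least $\log\operatorname{cap}E$. A compact subset of the unit circle of length $l$ has capacity at least $\sin(l/4)$, so $\operatorname{cap}E\ge\cos(\pi\mu/2)$. Integrate the display against the equilibrium measure and let $y\to0$. This gives $0\ge\int w+q\log\cos(\pi\mu/2)$. ∎

**Proof of Lemma 2.** Let $H(\omega)=\int w(x)(1-\cos(\omega-x))^{-1}dm(x)$. By Fatou's lemma,
$$
\int_{\{w=0\}}H\le\liminf_{y\to0}\frac1y\int_{\{w=0\}}P_yw=\liminf_{y\to0}\frac1y\int_{\{w>0\}}(w-P_yw)\le Cq\mu .
$$
So the symmetric set $\{w=0,\ H\le q\sqrt\mu\}$ has a complement of measure $O(\sqrt\mu)$. Cut $\mathbb T$ at symmetric points of this set into arcs of length $O(\sqrt\mu)$. One arc is centered at $0$, one is centered at $\pi$, and the others form mirror pairs.

Let $A$ be one of these arcs, with endpoints $x_1,x_2$. A point outside $A$ is at least as close to one of the endpoints as to any point of $A$. Thus, on $A$ and for $y\le1$,
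$$
P_y(w1_{A^c})\le\sinh y\,\big(H(x_1)+H(x_2)\big)\le4q\sqrt\mu\,y .
$$
The continuous function $w1_A$ therefore lies in $\mathcal S_{q(1+8\sqrt\mu)}$. Let $\mu_A=\int_{A\cap\{w>0\}}d$, and let $\omega_A$ be the center of $A$. Lemma 1(b) and equicontinuity give
$$
\int_Aw\le(1+o(1))\frac{\pi^2q}{8}\,\frac{\mu_A^2}{d(\omega_A)^2}.
$$
The arcs at $0$ and $\pi$ each contribute at most $\mu_A^2[1/d]$ to $\sum_A\mu_A^2/d(\omega_A)^2$. A mirror pair contributes at most $(2\mu_A)^2[1/d]$. Since $\sum_A\mu_A\le\mu$, the sum is at most $\mu^2[1/d]$. ∎

**Proof of Lemma 3.** We use an identity of Rellich type. Up to sign, $W_y$ is the convolution of $w'$ with the conjugate Poisson kernel, whose $L^1$ norm is $O(\log n)$ for $y\ge1/n$. In that range $|W_y|\le K_1:=CK\log n$. Harmonicity and integration by parts in $x$ give
$$
\frac{d}{dy}\int WW_y=\int|\nabla W|^2,\qquad \frac d{dy}\int W(W_x^2-W_y^2)=-\int W_y|\nabla W|^2 .
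$$
Both differentiated quantities vanish as $y\to\infty$. Below, single integrals are taken at $y=1/n$. The first identity and (4) yield
$$
0\le\int_{1/n}^\infty\!\!\int|\nabla W|^2=-\int WW_y\le\frac q2\int w,\qquad \int W|W_y|=\int WW_y+2\int W(-W_y)_+\le q\int w .
$$
The second identity then yields
$$
\int WW_x^2\le K_1\int W|W_y|+K_1\int_{1/n}^\infty\!\!\int|\nabla W|^2\le\tfrac32K_1q\int w .
$$
At a point in the middle half of one of the affine arcs, the kernel of $P_{1/n}$ puts mass $O(1/L)$ outside that arc. Also $w\ge1$ varies by $o(1)$ on a bin. At such a point, $|W_x|\ge K/2$ and $W$ is at least half the maximum of $w$ on the bin. Hence $\int WW_x^2\ge cK^2\int_Sw$. Finally, $K_1q/K^2=O(1/\log n)$. ∎

**Proof of Lemma 4.** We use a discrete version of the classical repeated convolution of box functions [8, §1.3]. For an integer $M\ge2$, let $Q^M$ be the convolution of the uniform distributions on $\{0,\dots,l_j-1\}$, where $l_j=\lceil e\pi M/j\rceil$ and $1\le j\le\lceil\pi M\rceil$. The transform of the $j$th factor is bounded by $\min\{1,\pi/(l_j|x|)\}$, which is at most $1/e$ when $j\le M|x|$. Thus
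$$
\deg Q^M\le CM\log M,\qquad \max_tQ^M_t\le1/M,\qquad |Q^M(x)|\le e^{1-M|x|}. \tag{5}
$$
Let $\tau$ be the convolution of $Q^T$ with the indicator of $(q,\,n-\deg Q^T]$. It has the stated properties, and $|\tau(x)|\le C|x|^{-1}e^{-T|x|}$.

For fixed $\omega$, the trigonometric polynomial $x\mapsto a(\omega+x)Q^K(x)$ has degree $O(K\log n)$. By (3) and (5) it is bounded by $|a(\omega_J)|e^{1+K|\omega-\omega_J|}$. We have $Q^K(0)=1$ and $|(Q^K)'(0)|\le\deg Q^K$. Bernstein's inequality at $x=0$ therefore gives
$$
|a'(\omega)|\le CK\log n\,|a(\omega_J)|\,e^{K|\omega-\omega_J|}.
$$
Since $KL(\log n)/n\to0$, the first claim follows. For $\omega_k\in J$,
$$
z_k(a*\mathbf r)-a(\omega_k)z_k(\mathbf r)=\frac1{\sqrt n}\int\tau(x)\big(a(\omega_k-x)-a(\omega_k)\big)r(\omega_k-x)\,dm(x).
$$
The integrand is at most $CK\log n\,|a(\omega_J)|e^{-T|x|/2}|r(\omega_k-x)|$ in modulus. By Cauchy–Schwarz, the right side is at most $C(K\log n/T)|a(\omega_J)|\zeta_k(\mathbf r)$, and $K\log n/T\to0$. The first claim lets us replace $a(\omega_k)$ by $a(\omega_J)$. ∎

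**Proof of Lemma 5.** Write $\bar{\mathbf r}=\sqrt{1-\alpha}\,\boldsymbol\Psi\mathbf u+\boldsymbol\Xi\mathbf Z\mathbf v$ with $\|\mathbf v\|^2=\alpha$. Let $\mathbf F$ be the matrix of the map $\mathbf r\mapsto(z_k(\mathbf r))_k$. Then $\|\mathbf F\|\le1$, and its rows have norm $1-o(1)$. Since $\tau$ vanishes beyond $n$ and is $1/T$-Lipschitz,
$$
\|\mathbf F\boldsymbol\Xi-\operatorname{diag}(\xi(\omega_k))\mathbf F\|\le\sum_j|\xi_j|\min(1,j/T)\to0 .
$$
The same holds for $\boldsymbol\Psi$, with transfer function $\sigma/a_{\phi^*}$.

Form $\mathbf M_0$ and $\mathbf M_1$ from the rows of $\mathbf F\boldsymbol\Psi$ and $\mathbf F\boldsymbol\Xi$ with $\omega_k\in B$, dividing by $\sqrt{g(\omega_k)}$ and separating real and imaginary parts. Uniformly in $B$ and $\alpha$,
$$
\|\mathbf M_0\|\le C,\qquad\|\mathbf M_1\|\le1+o(1),\qquad(1-\alpha)\|\mathbf M_0\|_F^2+\alpha\|\mathbf M_1\|_F^2=(1+o(1))\,n\int_Bd .
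$$
Let $\mathbf G\in\mathbb R^n$ and $\tilde{\mathbf G}\in\mathbb R^p$ be independent standard Gaussian vectors. For fixed $\mathbf h$ and $\mathbf M$, Gordon's min–max comparison ([6]; see also [16]) gives
$$
P\Big(\min_{\mathbf v}\|\mathbf h+\mathbf M\mathbf Z\mathbf v\|<c\Big)\le2P\Big(\min_{\mathbf v}\max_{\|\mathbf w\|=1}\big\{\mathbf w'(\mathbf h+\sqrt\alpha\,\mathbf M\mathbf G)+\|\mathbf M'\mathbf w\|\,\mathbf v'\tilde{\mathbf G}\big\}\le c\Big),
$$
where both minima are over $\|\mathbf v\|^2=\alpha$. The min–max on the right is at least $\|\mathbf h+\sqrt\alpha\,\mathbf M\mathbf G\|-\sqrt\alpha\|\mathbf M\|\|\tilde{\mathbf G}\|$. Apply this conditionally on $\mathbf u$, with $\mathbf h=\sqrt{1-\alpha}\,\mathbf M_0\mathbf u$ and $\mathbf M=\mathbf M_1$, and use Gaussian concentration. Outside an event of probability $Ce^{-x^2/2}$,
$$
\min_{\mathbf v}\|\mathbf h+\mathbf M_1\mathbf Z\mathbf v\|\ge(1-o(1))\Big(n\int_Bd\Big)^{1/2}-(1+o(1))\sqrt{\alpha p}-C(1+x).
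$$

Next, $\sum_{\omega_k\in B}\zeta_k(\bar{\mathbf r})^2=\|\mathbf M_2\bar{\mathbf r}\|^2$ for a deterministic real matrix with $\|\mathbf M_2\|_F^2\le Cnm(B)$. Also $\|\mathbf M_2\|\le C$, because $n^{-1}\sum_kTe^{-T|\omega_k-\omega|/2}\le C$ for all $\omega$. Use concentration and Chevet's bound $E\|\mathbf M\mathbf Z\|\le\|\mathbf M\|_F+\|\mathbf M\|\sqrt p$. Outside an event of probability $2e^{-x^2/2}$,
$$
\|\mathbf M_2\bar{\mathbf r}\|\le\|\mathbf M_2\boldsymbol\Psi\mathbf u\|+\|\mathbf M_2\boldsymbol\Xi\mathbf Z\|\le C\big(\sqrt{nm(B)}+\sqrt p+x\big).
$$

There are at most $n^j$ unions of $j\ge1$ bins. For these take $x^2=10j\log n$. Then $1+x=o(\sqrt{nm(B)})$, since $nm(B)\ge jL$. A union bound over $B$ and over $\alpha\in n^{-2}\mathbb Z\cap[0,1]$ has total probability $O(n^{-2})$. Rounding $\alpha$ to this grid moves $\bar{\mathbf r}$ by at most $C(\|\mathbf u\|+\|\mathbf Z\|)/n=o_P(1)$, which is negligible. ∎

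**Proof of Lemma 6.** Work on the event of Lemma 5. It suffices to prove the bounds with error $C\eta+o(1)$ for all small $\eta$, where $C$ does not depend on $\eta$. The $o$ and $O$ terms below are uniform in $(\boldsymbol\beta,\boldsymbol\phi)$ but may depend on $\eta$.

*Step 1: an envelope.* Let $a=a_\phi$ and $\rho^2=\max\{R_-/(1+b),\rho_0^2\}$, where $\rho_0>0$ is a constant fixed at the end. Put
$$
U_0=\log(|a|/\rho),\qquad U(\omega)=\max_x\{U_0(\omega+x)-K|x|\},\qquad V=2U+\log s .
$$
The function $U$ is even and $K$-Lipschitz. It lies in $\mathcal S_q$ and dominates $U_0$. By Lemma 1(a),
$$
\log\rho^2\ge\int\log s-\int V. \tag{6}
$$
Call a bin $J$ *good* if it contains a point $\omega_J$ of the closed contact set $\{U=U_0\}$. Then (3) holds. Let $G$ be the union of the good bins.

The maximum defining $U(\omega)$ is attained at a contact point. So on each arc complementary to the contact set, $U$ is the maximum of two affine functions with slopes $-K$ and $K$, issuing from the endpoints.

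Fix a constant $M_*$ with $2M_*\ge3+\log\max(f\vee g)$, and put
$$
w=1+(U+M_*)_+\in\mathcal S_q,\qquad I=\int w\ge1 .
$$
Then $V+1\le2w$ and $w\le C(1+e^{V/2})$. Let $S$ be the union of the bins that are not good and on which $U>-M_*$ throughout. Lemma 3 gives $\int_Sw=o(I)$. Outside $G\cup S$ we have $U\le1-M_*$, so $V\le-1$ and $w\le2$ there.

*Step 2: the removed frequencies.* Let $\|z\|_J$ and $\|\zeta\|_J$ be the Euclidean norms of $z_k(\bar{\mathbf r})$ and $\zeta_k(\bar{\mathbf r})$ over $\omega_k\in J$. Define a step function $\gamma$, equal on $J$ to
$$
\big((1-\varepsilon_n)\|z\|_J-\varepsilon_n\|\zeta\|_J\big)_+^2\Big/\Big(n\int_Js\Big).
$$
Parseval's identity gives $\sum_k|z_k(a*\bar{\mathbf r})|^2\le n\rho^2$. Since $U$ varies by $o(1)$ on a bin, Lemma 4 yields
$$
\int_G\gamma e^V\le1+o(1). \tag{7}
$$
For fixed $c<1$ let $B_c=\{\gamma<c\}$. Its bins satisfy $(1-\varepsilon_n)\|z\|_J\le(cn\int_Js)^{1/2}+\varepsilon_n\|\zeta\|_J$. Divide by $\sqrt g$, which is asymptotically constant on a bin, and take Euclidean norms over these bins. Comparison with Lemma 5 gives
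$$
\int_{B_c}d\le\frac{\kappa(\alpha+o(1))}{(1-\sqrt c)^2}.
$$
In particular $m(B_{1-\eta})=O(\kappa)$, and the set $N=G\cap B_{\eta^2}$ satisfies
$$
\int_Nd\le\mu:=\frac{\kappa(\alpha+\eta)}{(1-\eta)^2}. \tag{8}
$$
By (7), $\int_{G\setminus N}e^V\le2/\eta^2$. Cauchy–Schwarz and Step 1 then show that
$$
\int_{N^c}w\le O(1)+o(I),\qquad \int_Ew=o(I)\quad\text{whenever }E\subseteq N^c\text{ and }m(E)=O(\kappa). \tag{9}
$$
Now bound $V+1$ by $e^V$ on $G\setminus B_{1-\eta}$, by $0$ outside $G\cup S$, and by $2w$ elsewhere. Using (7) and (9),
$$
\int V\le2\eta+o(I)+2\int_Nw. \tag{10}
$$

*Step 3: the gain in case (a).* Choose a level $c\ge1$ such that
$$
\int_{\{w>c\}}d\le(1+\eta)\mu\le\int_{\{w\ge c\}}d .
$$
By (8) there is a set $E\subseteq\{w\ge c\}\setminus N$ with $\int_Ed=\eta\mu$. Then $m(N)\le Cm(E)/\eta$, so (9) gives $c\,m(N)\le(C/\eta)\int_Ew=o(I)$. Apply Lemma 2 to $(w-c)_+$ and recall that $\theta_b=\alpha/d$ and $q\kappa^2\to\lambda$. We obtain
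$$
2\int_Nw\le2c\,m(N)+2\int(w-c)_+\le\frac{\pi^2\lambda}4[\theta_b]+C\eta+o(I).
$$

*Step 4: the gain in case (b).* In the cube, $\int|a|^2\le q+1$. The first claim of Lemma 4 and $\rho\ge\rho_0$ give $\int_Ge^{2w}=O(q)$. By Jensen's inequality on $N$ and by (8),
$$
2\int_Nw\le m(N)\log\frac{O(q)}{m(N)}\le m(N)\log q+o(1)\le\nu\max\theta_b+C\eta+o(1).
$$

*Step 5: conclusion.* In either case (9) now gives $I=O(1)$, so every $o(I)$ is $o(1)$. By (6) and (10),
$$
\log\rho^2\ge\int\log s-D-C\eta-o(1),
$$
where $D=\pi^2\lambda[\theta_b]/4$ in case (a) and $D=\nu\max\theta_b$ in case (b). For large $n$ the right side exceeds a constant that does not depend on $\rho_0$. Choose $\log\rho_0^2$ below that constant. Then $\rho^2=R_-/(1+b)$, and $(1+b)s=f+bg$ completes the proof. ∎

**Proof of Lemma 7.** Again an error $C\eta$ suffices, and we take $\eta$ small. In both cases $p,q\to\infty$. In case (a), choose $\omega_0\in[0,\pi]$ with $[\theta_b]=\theta_b(\omega_0)^2/j_0$, where $j_0=1$ if $\omega_0\in\{0,\pi\}$ and $j_0=2$ otherwise. In case (b), take $\omega_0=0$ and $j_0=1$. Put
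$$
\theta=\theta_b(\omega_0),\qquad\Delta=\pi\theta\kappa/j_0,\qquad n'=n+q .
$$
We use a deterministic symmetric *gap* $\Omega\subset\mathbb T$ containing $k=(\theta+o(1))p$ of the frequencies $2\pi l/n'$. In case (a), $\Omega$ consists of the $j_0$ arcs of half-width $\Delta$ centered at $\pm\omega_0$. In case (b) it is defined in Step 4.

*Step 1: emptying the gap.* Let $\mathbf E$ have the columns $n'^{-1/2}(e^{it\omega})_{t\le n}$ for these $k$ frequencies. It has rank $k$ and norm at most 1. By symmetry, the orthogonal projection $\boldsymbol\Pi$ onto the range of $\boldsymbol\Xi'\mathbf E$ is real. By Wiener's lemma, $\mathbf H=\boldsymbol\Xi^{-1}\boldsymbol\Psi$ is a Toeplitz matrix with summable coefficients. Its transfer function has squared modulus $f/g$.

The transform $r(\omega)$ vanishes at all $k$ frequencies exactly when $\boldsymbol\Pi(\mathbf H\mathbf u+\mathbf Z\boldsymbol\delta)=\mathbf 0$. Let $\boldsymbol\beta_n$ correspond to the solution $\boldsymbol\delta$ of least norm. By the inverse Wishart law, $\|\boldsymbol\delta\|^2$ is distributed as $\|\boldsymbol\Pi\mathbf H\mathbf u\|^2/\chi^2_{p-k+1}$. We claim that
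$$
\operatorname{tr}(\boldsymbol\Pi\mathbf H\mathbf H')=(1+o(1))\,k\,(f/g)(\omega_0). \tag{11}
$$
In case (b), the transfer function of $\mathbf H$ has no zeros in the disc and constant modulus on the circle. So it is constant and (11) is immediate.

In case (a), each column of $\mathbf E$ is, up to a uniform error $o(1)$, an eigenvector of both $\boldsymbol\Xi'$ and $\mathbf H'$. The eigenvalues are the transfer functions at its frequency. Hence $\|\boldsymbol\Pi\mathbf E\|_F^2=k-o(k)$, and
$$
\|\boldsymbol\Pi-\mathbf E\mathbf E^*\|_F^2\le2k-2\|\boldsymbol\Pi\mathbf E\|_F^2=o(k).
$$
This difference has rank at most $2k$, so its trace norm is $o(k)$. Therefore $\operatorname{tr}(\boldsymbol\Pi\mathbf H\mathbf H')=\|\mathbf H'\mathbf E\|_F^2+o(k)$, which gives (11).

The variance of $\|\boldsymbol\Pi\mathbf H\mathbf u\|^2$ is $O(k)$. Thus $b(\boldsymbol\beta_n)\to(f/g)(\omega_0)\,\theta/(1-\theta)=b$ in probability.

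*Step 2: reduction to one polynomial.* By the Szegő–Kolmogorov formula [7], there is a fixed stable polynomial $a_1$ with
$$
\int|a_1|^2(f+bg)\le(1+\eta)\exp\int\log(f+bg).
$$
In case (b) take $a_1=a_{\phi^*}$. Consider the Gram matrix of $a_1*\boldsymbol\Psi\mathbf u$ and the $p$ columns of $a_1*\boldsymbol\Xi\mathbf Z$, divided by $n$. These are independent Gaussian vectors with bounded covariance matrices, so it is within $O_P(\sqrt\kappa)$ of its diagonal mean in operator norm. It follows that $n^{-1}\|a_1*\mathbf r\|^2\to\int|a_1|^2(f+bg)$.

Suppose $a_2$ is stable, has degree at most $q'=q-\deg a_1$, and satisfies $|a_2|^2\le(1+2\eta)e^{-\Gamma}$ outside $\Omega$. Put $a_{\phi_n}=a_1a_2$. Parseval's identity on $n'$ points and Step 1 give
$$
R_+(\boldsymbol\beta_n,\boldsymbol\phi_n)\le(1+2\eta)e^{-\Gamma}n^{-1}\|a_1*\mathbf r\|^2 .
$$
It remains to find $a_2$ with large $\Gamma$. We use the Fejér–Riesz theorem [7]: a positive even trigonometric polynomial $F$ equals $e^\Gamma|h|^2$, where $\Gamma=\int\log F$ and $h$ is stable of the same degree.

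*Step 3: case (a).* With $\mathsf T_{q'}$ the Chebyshev polynomial, let
$$
Y(x)=\mathsf T_{q'}\Big(\frac{\cos(x/2)}{\cos(\Delta/2)}\Big)^2,\qquad F(\omega)=1+\eta Y(\omega-\omega_0)+\eta Y(\omega+\omega_0).
$$
Then $F$ is even, has degree at most $q'$, and satisfies $1\le F\le1+2\eta$ outside $\Omega$. Uniformly for $|x|\le\Delta$,
$$
\log Y(x)=(1+o(1))\,q\sqrt{\Delta^2-x^2}+O(1).
$$
Integrating over the $j_0$ arcs gives
$$
\Gamma\ge j_0q\Delta^2/4-o(1)=\pi^2\lambda[\theta_b]/4-o(1).
$$
Also $\max\log F=O(1+q\Delta)=O(n/p)$, so $\Gamma=O(1)$. Take $a_2=h$. The remaining claims follow from $|h|^2\ge e^{-\Gamma}$ and $\|\boldsymbol\phi_n\|\le\max|a_1h|$.

*Step 4: case (b).* We build one peak and then spread it by a change of frequency variable, which makes all coefficients small.

Let $Q$ be the kernel in (5) with parameter $\lceil q^{\eta/2}\rceil$. Its degree is $D=O(q^{\eta/2}\log q)$. Put $\Phi=|Q|^2/\int|Q|^2$. Since $\int|Q|^2\ge1/(D+1)$ and $\Delta\asymp1/\log q$, we have $\Phi(x)=o(1/q)$ for $|x|\ge\eta\Delta$. Let
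$$
F=1+q^{1-2\eta}\,\Phi*1_{\{|x|\le(1-\eta)\Delta\}}=e^\Gamma|h|^2 .
$$
Then $1\le F\le2q^{1-2\eta}$. Moreover $F=1+o(1)$ for $|x|\ge\Delta$, and $F\ge q^{1-2\eta}/2$ for $|x|\le(1-2\eta)\Delta$. Hence
$$
(1-2\eta)^2\nu\theta-o(1)\le\Gamma=O(1),\qquad\sum_j|h_j|\le\sqrt{D+1}\,\max|h|=o\big(q^{(1-\eta)/2}\big). \tag{12}
$$

Let $M=\lfloor q^{1-\eta}\rfloor$. Define $\chi$ by $\chi(0)=0$, with $\chi'$ equal to the periodic function $\frac12+|x|/\pi$ smoothed by an even bump of width $M^{-1/2}$. Then $\chi$ is odd, $\chi(x+2\pi)=\chi(x)+2\pi$ and $\frac12\le\chi'\le\frac32$. Also $|\chi''|\le1/\pi$, with equality outside two arcs of length $O(M^{-1/2})$, and $|\chi^{(i+1)}|\le C_iM^{i/2}$.

For $j\ge1$, van der Corput's second derivative estimate [15, Chapter VIII] bounds every Fourier coefficient of $e^{ijM\chi}$ by $CM^{-1/2}$. For $l\notin[1,2jM]$ we have $|jM\chi'-l|\ge c(jM+|l|)$. Integrating by parts $v$ times then bounds the $l$th coefficient by $C_v\big(M^{1/2}/(jM+|l|)\big)^v$, for every $v$.

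Let $a_2$ be 1 plus the part of the Fourier series of $h(M\chi(\omega))=1+\sum_{j\ge1}h_je^{ijM\chi(\omega)}$ with frequencies in $[1,2DM]$. Its coefficients are real, because $\chi$ is odd, and $2DM\le q'$ for large $n$. By (12) and the two coefficient bounds, its nonconstant coefficients are uniformly $o(1)$, and
$$
\max_\omega|a_2(\omega)-h(M\chi(\omega))|\to0 .
$$
The curve $h(M\chi(\cdot))$ has modulus at least $e^{-\Gamma/2}$ and winding number zero. So $a_2$ is stable and bounded away from zero on the circle. The coefficients of $a_{\phi^*}a_2$ differ uniformly by $o(1)$ from those of $a_{\phi^*}$, so $\boldsymbol\phi_n\in\mathcal P_{\rm cube}$.

Finally, let $\Omega=\{\omega:M\chi(\omega)\in[-\Delta,\Delta]\bmod2\pi\}$. Outside it, $|a_2|^2\le(1+o(1))e^{-\Gamma}$. It is a symmetric union of $M$ arcs. Their total length is $2\Delta$ times a Riemann sum for the mean of $(\chi^{-1})'$. That function is uniformly Lipschitz with mean 1, so the length is $2\Delta(1+o(1))$. Thus $\Omega$ contains $(\theta+o(1))p+O(M)$ of the frequencies $2\pi l/n'$. Since $p\asymp n/\log q$, Condition 3 gives $M=o(p)$, as Step 1 requires. ∎
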